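\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\fd}{f_{\rm div}}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Dual universality of a single hash function and\\ seedless privacy amplification from phase error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsurumaru and Hayashi proved that a random member of an $\varepsilon$-almost dual universal$_2$ family of linear hash functions turns a bound on phase errors into a secret key. We show that the random choice can be removed. One fixed nonlinear function, known to the eavesdropper beforehand, is secure against all coherent attacks that obey the phase error bound. Error correction is assumed to be linear.

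We first extend dual universality to nonlinear functions. If the output has at least half the length of the input, then division in a finite field is by itself $2$-almost dual universal$_2$. For every distribution of phase errors, its trace distance from an ideal key is at most Gallager's random coding bound. For independent errors this doubles the exponent of Tsurumaru and Hayashi.

For shorter outputs we give two further functions, whose security depends on the number of phase errors. Almost every truncated polynomial of degree less than $6n$, where $n$ is the block length, satisfies their trace distance and Holevo information bounds up to polynomial factors, for all attacks simultaneously. An explicit polynomial-time function attains the Shor--Preskill key length within $O(\log(n/\delta))$ bits at trace distance $\delta\ge 2^{-cn}$, provided that the phase error rate is bounded away from $1/2$ and the key rate is bounded away from $0$. In general a fixed linear function cannot attain this key rate.
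\end{abstract}

\section{Introduction}

Privacy amplification converts a partly leaked string into a secret key. It is normally carried out by a function drawn at random from a family, such as a universal$_2$ family \cite{Renner} or a quantum-proof extractor \cite{DPVR,CW26}. The seed that selects the function must be independent of the attack. Much work has gone into shortening the seed \cite{DPVR,CW26,HT16}, but it cannot be removed if only the min-entropy of the string is known.

In quantum key distribution (QKD) one often knows more, namely a bound on the phase errors \cite{SP00}. Let the raw key have $n$ bits, let $m$ bits remain after the syndrome is announced, and let the final key have $\ell$ bits. Write $S=(m-\ell)/n$ for the sacrifice bit rate and $X\in\FF_2^n$ for the phase error. Tsurumaru and Hayashi \cite[Sections VI and VII]{TH} showed that every $\varepsilon$-almost dual universal$_2$ family of linear functions $f_r$, with $\varepsilon\ge1$, satisfies
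\begin{equation}
\EE_r\,\delta(f_r)\le\sqrt{2\varepsilon P_{\rm ph}},\qquad
\EE_r\,\chi(f_r)\le\eta_\ell(\varepsilon P_{\rm ph}),\qquad
P_{\rm ph}:=\EE\,2^{-n[S-h(\min\{|X|/n,\,1/2\})]_+}.
\label{eq:TH}
\end{equation}
Here $\delta$ is the trace distance from an ideal key, $\chi$ is the leaked information, $h$ is the binary entropy, and $\eta_\ell(y):=h(\min\{y,1/2\})+\ell y$. For independent and identically distributed (i.i.d.) phase errors of probability $p$, they could replace $P_{\rm ph}$ by $2^{-n\cE_1(S)}$, where
\begin{equation}
\cE_\sigma(S):=\max_{0\le s\le\sigma}s\bigl(S-H_{1/(1+s)}(p)\bigr).
\label{eq:exp}
\end{equation}
Logarithms are binary, and $H_\alpha$ is the R\'enyi entropy. Thus $\cE_1(S)$ is Gallager's exponent at rate $1-S$. They also proved that a suitable deterministic hash function exists when the channel is invariant under permutations.

We ask whether one function can serve against \emph{all} attacks, including those designed with knowledge of the function. For a linear function this costs a constant fraction of the key, because the dual code must then correct every admissible error (Proposition \ref{prop:linear}). We show that nonlinear functions avoid this loss. Put $V_t:=\sum_{i\le t}\binom ni$.
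\begin{enumerate}
\item For $\ell\ge m/2$, the function $\fd(u_1,u_2)=u_2/u_1$ satisfies
\begin{equation}
\delta(\fd)\le\min_{0\le s\le1}2^{-s\,(m-\ell-H_{1/(1+s)}(P))}
\label{eq:main}
\end{equation}
for every attack, where $P$ is the distribution of $X$ (Theorem \ref{thm:main}). In the i.i.d.\ case the right hand side is $2^{-n\cE_1(S)}$. So both the seed and the square root disappear.
\item For every $\ell$ and every fixed linear error correcting code, almost every truncated polynomial of degree less than $6n$ satisfies both inequalities in (\ref{eq:TH}), with $\varepsilon$ polynomial in $n$, for all attacks at once (Theorem \ref{thm:poly}). For i.i.d.\ errors with $0<p<1/2$, its trace distance exponent exceeds $\cE_1(S)/2$ at every positive key rate with $S>h(p)$ (Corollary \ref{crl:low}).
\item Suppose that there are at most $t\le pn$ phase errors, with $p<1/2$ fixed, and that $m-\log V_t=\Omega(n)$. Then an explicit polynomial-time function extracts $m-\log V_t-O(\log(n/\delta))$ bits at trace distance $\delta\ge2^{-cn}$ (Theorem \ref{thm:explicit}).
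\end{enumerate}
These results strengthen the phase error form of the theorem of \cite{TH}. They do not apply to sources for which only the min-entropy is known.

The idea behind the first result is short. In \cite{TH} the seed selects a code, and the key is the coset containing the raw key. We take a family of codes that meet only in zero and cover almost the whole space, and let the key be the \emph{index of the code} containing the raw key. The trace distance is an average over key values, and this average takes over the role of the average over seeds.

Section \ref{s2} extends dual universality to nonlinear functions and examines how small a family can be. Section \ref{s3} gives the security theorems for QKD. Section \ref{s4} treats the quantum wire-tap channel and the exponents. Section \ref{s5} compares our results with earlier ones and proves converse bounds. The proofs for short outputs are in the appendices.

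\section{Dual universality of nonlinear hash functions}\label{s2}

\subsection{Definition}

A nonlinear function has no dual code, but its fibers have Fourier coefficients. For $f:\FF_2^m\to\FF_2^\ell$ with $1\le\ell\le m$, and for $w\in\FF_2^m$, let
\begin{equation}
\beta_f(w):=\sum_{k\in\FF_2^\ell}\Bigl|\,2^{-m}\sum_{u\in\FF_2^m}\bigl(1[f(u)=k]-2^{-\ell}\bigr)(-1)^{w\cdot u}\Bigr|.
\end{equation}

\begin{Dfn}\label{dfn}
A family $\{f_r:\FF_2^m\to\FF_2^\ell\mid r\in I\}$, with $r$ uniform on $I$, is \emph{$\varepsilon$-almost dual universal$_2$} if $\EE_r\,\beta_{f_r}(w)\le\varepsilon2^{\ell-m}$ for all $w\in\FF_2^m$. When $|I|=1$ we apply the same term to the function.
\end{Dfn}

If $f$ is linear and surjective with kernel $C$, then $\beta_f$ is the indicator function of $C^\perp\setminus\{0\}$. For such functions Definition \ref{dfn} is therefore exactly the definition of \cite{TH}. It resembles the $\delta$-biased condition of Dodis and Smith \cite{DS05}, with the mean absolute bias in place of the mean square bias.

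\subsection{A family with one member}

Let $m/2\le\ell\le m$. Identify $\FF_2^\ell$ with the field $\FF_{2^\ell}$, and identify $\FF_2^{m-\ell}$ with an $\FF_2$-subspace $\mathcal V$ of this field. For $u=(u_1,u_2)\in\mathcal V\times\FF_{2^\ell}$, define
\begin{equation}
\fd(u_1,u_2):=\begin{cases}u_2/u_1&\text{if }u_1\ne0,\\ u_2&\text{if }u_1=0.\end{cases}
\end{equation}
Evaluating $\fd$ takes one field division. For each $u_1$ the map $u_2\mapsto\fd(u_1,u_2)$ is a bijection, so every fiber has $2^{m-\ell}$ elements.

\begin{Thm}\label{thm:div}
For $m/2\le\ell\le m$, the function $\fd$ is $2$-almost dual universal$_2$.
\end{Thm}

\begin{IEEEproof}
Let $D_k:=\{(u_1,ku_1)\mid u_1\in\mathcal V\}$. The fiber of $k$ is the linear code $D_k$ with its zero word replaced by $(0,k)$. Write $w=(w_1,w_2)$. Each $u_1$ occurs exactly once in each fiber, so $\beta_{\fd}(w)=0$ when $w_2=0$.

Suppose that $w_2\ne0$. We have
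\begin{equation}
\sum_{u:\,\fd(u)=k}(-1)^{w\cdot u}=2^{m-\ell}\,1[w\in D_k^\perp]+\bigl((-1)^{w_2\cdot k}-1\bigr).
\label{eq:fiber}
\end{equation}
There is a field element $\gamma\ne0$ with $w_2\cdot y=\tr(\gamma y)$ for all $y$, where $\tr$ is the trace onto $\FF_2$. Then $w\in D_k^\perp$ if and only if $\tr(\gamma ku_1)=w_1\cdot u_1$ for all $u_1\in\mathcal V$. As $k$ varies, $\tr(\gamma k\,\cdot)$ runs once through all linear functionals on the field. Exactly $2^{2\ell-m}$ of them have the prescribed restriction to $\mathcal V$.

Hence the first terms in (\ref{eq:fiber}) sum over $k$ to $2^\ell$. The second term is $-2$ for half of the values of $k$ and $0$ for the rest, so its absolute values also sum to $2^\ell$. This gives $\beta_{\fd}(w)\le2\cdot2^{\ell-m}$.
\end{IEEEproof}

\subsection{Case of short outputs}

A family of surjective linear functions needs $|I|\ge2^{m-\ell}/\varepsilon$, because a nonzero dual codeword of any member has probability at least $1/|I|$ (see \cite{HT16}). For general functions the exponent drops to $m-2\ell$, and the threshold $\ell=m/2$ is sharp.

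\begin{Thm}\label{thm:size}
Every $\varepsilon$-almost dual universal$_2$ family satisfies $|I|\ge2^{m-2\ell}/\varepsilon^2$. For $\ell<m/2$ there is an explicit family with $|I|=2^{m-2\ell}$ and $\varepsilon=2\lceil2\ell/(m-2\ell)\rceil$.
\end{Thm}

\begin{IEEEproof}
Let $\lambda=\varepsilon2^{\ell-m}$ and $\hat F_r(w)=2^{-m}\sum_u(-1)^{f_r(u)_1+w\cdot u}$. Since $|\hat F_r(w)|\le\beta_{f_r}(w)$, we have $\EE_r|\hat F_r(w)|\le\lambda$ and $|\hat F_r(w)|\le|I|\lambda$. Parseval's identity gives $1=\sum_w\EE_r\hat F_r(w)^2\le2^m|I|\lambda^2$, which is the first claim.

For the second claim we compose $\fd$ with a linear family of the type used in \cite{HT16}. Put $d=m-2\ell$ and $j=\lceil2\ell/d\rceil$. For $r,c\in\FF_{2^d}$, let $M_rc$ consist of the first $2\ell$ bits of $(rc,r^2c,\dots,r^jc)$. Define $f_r(y,c)=\fd(y+M_rc)$ for $y\in\FF_2^{2\ell}$. A change of variables gives
\[
\beta_{f_r}(w_1,w_2)=\beta_{\fd}(w_1)\,1[M_r^Tw_1=w_2].
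\]
This vanishes for $w_1=0$. For $w_1\ne0$, the condition $M_r^Tw_1=w_2$ is a nontrivial polynomial equation in $r$ of degree at most $j$. So the average over $r$ is at most $2^{1-\ell}j2^{-d}=2j\,2^{\ell-m}$.
\end{IEEEproof}

\section{Quantum key distribution}\label{s3}

\subsection{Protocol and security criteria}

Let $\rho_{ABE}$ be any finite-dimensional state of Alice, Bob and Eve, where $A$ consists of $n$ qubits. The phase basis is $|\tilde x\rangle=2^{-n/2}\sum_z(-1)^{x\cdot z}|z\rangle$. Consider a virtual experiment in which Alice measures in this basis and obtains $X_A$, while Bob makes some measurement with outcome $Y\in\FF_2^n$. The \emph{phase error} is $X=X_A+Y$, and $P$ denotes its distribution. No independence or symmetry is assumed.

Let $C_1\subset\FF_2^n$ be a linear code of dimension $m$, with generating matrix $G$ and parity check matrix $H$. Fix a right inverse $J$ of $H$. Every $z$ has a unique expression $z=G^Tu+JHz$ with $u\in\FF_2^m$. The protocol is as follows.
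\begin{enumerate}
\item Alice measures $A$ in the bit basis and obtains $z$.
\item She announces the syndrome $Hz$, which Bob uses to recover $z$.
\item The key is $K=f(u)$.
\end{enumerate}
From now on $E$ includes the syndrome. With $\pi_K$ the uniform state, our criteria are
\begin{equation}
\delta(f):=\tfrac12\|\rho_{KE}-\pi_K\otimes\rho_E\|_1,\qquad
\chi(f):=\ell-H(K|E).
\end{equation}
For a uniform key, $2\delta$ and $\chi$ are the distinguishability and the Holevo information used in \cite{TH}. In general they also account for nonuniformity of the key. When a family is used, the seed is public and independent of $\rho_{ABE}$. When a single function is used, the state may depend on it in any way.

\begin{rem}
In \cite{TH} Alice announces a random element of the coset $z+C_1$. For a nonlinear $f$ this randomness could act as a hidden seed, so we announce only the syndrome. Our claims concern secrecy. Basis choice, sampling and error verification use randomness as usual.
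\end{rem}

The following standard reduction puts the state in a convenient form.

\begin{Lmm}\label{lmm:form}
Let $\bar P$ be the distribution of $GX$. There are an $m$-qubit system $U$, a system $E'$ and a vector
\begin{equation}
\psi=\sum_{x\in\FF_2^m}|\tilde x\rangle_U\otimes e_x,\qquad \|e_x\|^2=\bar P(x),
\label{eq:form}
\end{equation}
such that the joint state of $u$ and $E$ arises by measuring $U$ in the bit basis and applying a channel to $E'$.
\end{Lmm}

\begin{IEEEproof}
Purify $\rho_{ABE}$, and implement Bob's measurement by an isometry that writes $Y$ into a register. Apply the unitary $|z\rangle|y\rangle\mapsto(-1)^{z\cdot y}|z\rangle|y\rangle$. These steps do not change the joint state of $z$ and $E$, and afterwards the phase basis distribution of $A$ is $P$. Now relabel $|z\rangle$ as $|u\rangle|Hz\rangle$. Since $x\cdot z=(Gx)\cdot u+(J^Tx)\cdot Hz$, the phase basis distribution of the first factor is $\bar P$. Call this factor $U$, and let $E'$ be everything else.
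\end{IEEEproof}

Neither criterion increases under a channel on Eve's system, so we may assume that she holds $E'$. Let $Q_k=\sum_{u:f(u)=k}|u\rangle\langle u|$. For an operator $\Omega$ on $UE'$, put
\[
\Lambda_f(\Omega):=\sum_k|k\rangle\langle k|\otimes\Tr_U\bigl[(Q_k-2^{-\ell}I)\,\Omega\bigr].
\]
Then $\delta(f)\le\frac12\|\Lambda_f(\psi\psi^\dagger)\|_1$. The map $\Lambda_f$ has two basic properties:
\begin{align}
\|\Lambda_f(\Omega)\|_1&\le2\|\Omega\|_1,\label{eq:two}\\
\bigl\|\Lambda_f\bigl(|\tilde x\rangle\langle\tilde y|\otimes e\,e'^\dagger\bigr)\bigr\|_1&=\beta_f(x+y)\,\|e\|\,\|e'\|.\label{eq:entry}
\end{align}
The first holds because $\Lambda_f$ is a difference of two channels. The second follows from $\langle\tilde y|u\rangle\langle u|\tilde x\rangle=2^{-m}(-1)^{(x+y)\cdot u}$. For vectors $\psi,\psi'$ of norm at most $1$, inequality (\ref{eq:two}) also gives
\begin{equation}
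\tfrac12\|\Lambda_f(\psi\psi^\dagger)\|_1\le\tfrac12\|\Lambda_f(\psi'\psi'^\dagger)\|_1+2\|\psi-\psi'\|.
\label{eq:cut}
\end{equation}

\subsection{Security from dual universality}

We can now state the main theorem.

\begin{Thm}\label{thm:main}
Let $\{f_r\}$ be $\varepsilon$-almost dual universal$_2$ in the sense of Definition \ref{dfn}. For every linear code $C_1$ of dimension $m$, every state and every $s\in[0,1]$,
\begin{equation}
\EE_r\,\delta(f_r)\le(\varepsilon/2)^s\,2^{-s\,(m-\ell-H_{1/(1+s)}(P))}.
\label{eq:general}
\end{equation}
In particular, for $\ell\ge m/2$ the single function $\fd$ satisfies (\ref{eq:main}) for all such codes and all states.
\end{Thm}

\begin{IEEEproof}
In (\ref{eq:form}), write $e_x=\omega_x\hat e_x$ with $\omega_x=\bar P(x)^{1/2}$ and unit vectors $\hat e_x$. Choose contractions $W_r$ with $\Tr W_r\Lambda_{f_r}(\psi\psi^\dagger)=\|\Lambda_{f_r}(\psi\psi^\dagger)\|_1$. Define the scalar matrix
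\[
M_{xy}:=\EE_r\Tr W_r\,\Lambda_{f_r}\bigl(|\tilde x\rangle\langle\tilde y|\otimes\hat e_x\hat e_y^\dagger\bigr).
\]
Then $2\,\EE_r\delta(f_r)\le\sum_{x,y}M_{xy}\omega_x\omega_y$.

The vectors $|\tilde x\rangle\otimes\hat e_x$ are orthonormal. Applying (\ref{eq:two}) to rank one operators on their span, we obtain $\|M\|_{2\to2}\le2$. By (\ref{eq:entry}) and Definition \ref{dfn}, we also have $\|M\|_{1\to\infty}=\max_{x,y}|M_{xy}|\le\varepsilon2^{\ell-m}$. The Riesz--Thorin theorem gives
\[
\|M\|_{\frac2{1+s}\to\frac2{1-s}}\le2^{1-s}(\varepsilon2^{\ell-m})^s .
\]
The two exponents are conjugate, so H\"older's inequality yields
\[
2\,\EE_r\delta(f_r)\le2^{1-s}(\varepsilon2^{\ell-m})^s\Bigl(\sum_x\bar P(x)^{1/(1+s)}\Bigr)^{1+s}.
\]
The function $y\mapsto y^{1/(1+s)}$ is subadditive, so replacing $\bar P$ by $P$ can only increase the last factor. That factor then equals $2^{sH_{1/(1+s)}(P)}$, which proves (\ref{eq:general}). For $\fd$, Theorem \ref{thm:div} allows $\varepsilon=2$.
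\end{IEEEproof}

The leaked information is controlled as well. The continuity bound for the conditional entropy \cite[Lemma 2]{Winter} states that
\begin{equation}
\chi\le2\ell\delta+(1+\delta)\,h\bigl(\delta/(1+\delta)\bigr).
\label{eq:AFW}
\end{equation}
When the number of phase errors is estimated by sampling, the following form is convenient.

\begin{Crl}\label{crl:finite}
If $\ell\ge m/2$ and $\Pr[|X|>t]\le\xi$, then $\delta(\fd)\le V_t2^{\ell-m}+2\sqrt\xi$.
\end{Crl}

\begin{IEEEproof}
Let $\psi'$ retain the terms of (\ref{eq:form}) indexed by $\{Gx:|x|\le t\}$. Then $\|\psi-\psi'\|\le\sqrt\xi$. There are at most $V_t$ retained terms, so (\ref{eq:entry}) and the Cauchy--Schwarz inequality give $\|\Lambda_{\fd}(\psi'\psi'^\dagger)\|_1\le2\cdot2^{\ell-m}V_t$. Now apply (\ref{eq:cut}).
\end{IEEEproof}

\subsection{Case of low key rates}

In the BB84 protocol with error rate $p$, one has asymptotically $m=n(1-h(p))$ and $\ell=n(1-2h(p))$. The condition $\ell\ge m/2$ then holds up to $p\approx6.1\%$. At lower key rates, Theorem \ref{thm:size} shows that no single function is dual universal$_2$ with a small $\varepsilon$. The seed can nevertheless be removed. Put
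\[
a_t:=\min\{1,\,18nV_t2^{\ell-m}\},\qquad b_t:=\min\{1,\,18nV_t2^{-m}\}.
\]

\begin{Thm}\label{thm:poly}
Fix $n\ge2$, a linear code $C_1$ of dimension $m$, and $1\le\ell\le m$. For a polynomial $g$ over $\FF_{2^m}$ of degree less than $6n$, let $f_g(u)$ consist of the first $\ell$ bits of $g(u)$. For all but a fraction $2^{-n}$ of these polynomials, the following inequalities hold for all states simultaneously:
\begin{align}
\delta(f_g)&\le2(n+1)\Bigl(\EE\sqrt{a_{|X|}}+\sqrt{\EE\,b_{|X|}}\Bigr),\label{eq:polyd}\\
\chi(f_g)&\le\eta_\ell\bigl(16(n+1)\,\EE\,a_{|X|}\bigr).\label{eq:polychi}
\end{align}
\end{Thm}

The proof is in Appendix \ref{appA}. Since $b_t\le a_t$ and $\EE\,a_{|X|}\le18nP_{\rm ph}$, Jensen's inequality shows that the one function $f_g$ satisfies (\ref{eq:TH}) with $\varepsilon=O(n^3)$. The polynomial can be chosen once and published, but the theorem does not name a good one. The next theorem involves no random choice at all. Its hash function takes the whole string $z$ as input.

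\begin{Thm}\label{thm:explicit}
Fix $0<p<1/2$ and $\kappa>0$. There are constants $c,c'>0$ such that the following holds for all large $n$. Let $C_1$ be a linear code of dimension $m$, and let the integers $t,j$ satisfy
\[
0\le t\le pn,\qquad m-\log V_t\ge\kappa n,\qquad 1\le j\le cn.
\]
Then there is a function $F:\FF_2^n\to\FF_2^\ell$, computable in deterministic polynomial time from $(H,t,j,z)$, with
\[
\ell\ge m-\log V_t-c'(j+\log n).
\]
The key $K=F(z)$ satisfies $\delta(F)\le2^{-j}+2\sqrt\xi$ for every state with $\Pr[|X|>t]\le\xi$.
\end{Thm}

The proof is in Appendix \ref{appB}. In particular, the BB84 rate $1-2h(p)$ is attained by an explicit fixed function whenever this rate is positive, that is, up to $p\approx11\%$.

\section{Quantum wire-tap channel and exponents}\label{s4}

\subsection{Deterministic universal hash function}

Suppose that Alice and Bob are connected by an $n$-qubit Pauli channel and that Eve holds its environment. Let $P^{XZ}(x,e)$ be the joint distribution of the phase error $x$ and the bit error $e$. To send a uniform message $k$, Alice picks $u_1\in\mathcal V$ at random and transmits $G^Tu$, where $u$ is the element of $\fd^{-1}(k)$ with first component $u_1$. Bob decodes $C_1$ and applies $\fd$.

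The string $u$ is uniform. Given $u$, Eve's state is obtained by dephasing $e$ in the vector $\sum_{x,e}P^{XZ}(x,e)^{1/2}(-1)^{(Gx)\cdot u}|x,e\rangle$. The joint state therefore has the form of Lemma \ref{lmm:form}, and the proof of Theorem \ref{thm:main} applies. Together with (\ref{eq:AFW}), this gives the following.

\begin{Crl}\label{crl:high}
Let $\ell\ge m/2$. The above code satisfies (\ref{eq:main}) for every Pauli channel, with or without memory. If the phase errors are i.i.d., then in both this model and the QKD model
\[
\delta(\fd)\le2^{-n\cE_1(S)},\qquad \chi(\fd)\le O(n)\,2^{-n\cE_1(S)}.
\]
\end{Crl}

For comparison, the deterministic function of \cite[Section VII-B]{TH} is not explicit, and its bound is $\delta\le\sqrt{2(n+1)}\,2^{-n\cE_1(S)/2}$.

\subsection{Exponents at all key rates}

We return to key generation. The \emph{exponent} of a quantity $y_n$ means $\liminf_n(-\frac1n\log y_n)$.

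\begin{Crl}\label{crl:low}
Let the phase errors be i.i.d.\ with $0<p<1/2$. Let $m/n\to R_1$ and $(m-\ell)/n\to S$, where $h(p)<S<R_1$. For the functions of Theorem \ref{thm:poly}, the exponent of $\chi$ is at least $\cE_1(S)$, and the exponent of $\delta$ is at least
\begin{equation}
\min\bigl\{\cE_{1/2}(S),\ \tfrac12\cE_1(R_1)\bigr\}>\tfrac12\cE_1(S).
\label{eq:lowexp}
\end{equation}
For fixed $R_1$ and $S$ close enough to $h(p)$, the minimum equals $\cE_1(S)$.
\end{Crl}

\begin{IEEEproof}
Since $P$ decreases with the Hamming weight, $V_{|x|}\le\sum_y(P(y)/P(x))^{1/(1+s)}$. Hence $\EE\,V_{|X|}^s\le2^{nsH_{1/(1+s)}(p)}$. Insert this in (\ref{eq:polyd}) and (\ref{eq:polychi}), using $\min\{1,y\}\le y^s$ for $0\le s\le1$ and $\min\{1,y\}^{1/2}\le y^s$ for $0\le s\le1/2$. This gives the two exponents.

The function $\phi(s)=s(S-H_{1/(1+s)}(p))$ is strictly concave, with $\phi(0)=0$ and $\phi'(0)=S-h(p)>0$. Its maximizer $s^*$ on $[0,1]$ is therefore positive. It follows that $\cE_{1/2}(S)\ge\phi(s^*/2)>\phi(s^*)/2$ and that $\cE_1(R_1)>\cE_1(S)$, which proves (\ref{eq:lowexp}). As $S\downarrow h(p)$, both $s^*$ and $\cE_1(S)$ tend to $0$, which proves the last claim.
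\end{IEEEproof}

\section{Relation with existing results}\label{s5}

\subsection{Comparison with existing results}

Fixed linear codes were used in the early security proofs of Mayers \cite{Mayers} and Biham et al.\ \cite{BBBMR}. With codes on the Gilbert--Varshamov bound they give the rate $1-h(p)-h(2p)$, which vanishes near $p=7.5\%$. Linear seedless extractors for states with few phase errors are also used in oblivious transfer and certified deletion \cite{ABKK,BR}; see also \cite{CHHY}. Masanes \cite{Masanes} and Foreman and Masanes \cite{FM} obtained deterministic hash functions in the device-independent setting, where the hypothesis is a Bell violation. To our knowledge, no explicit fixed function was previously known to attain the Shor--Preskill rate against coherent attacks.

For seeded hashing, the bounds of Dupuis \cite{Dupuis} and of Regula and Tomamichel \cite{RT} improve on the trace distance bound in (\ref{eq:TH}). Regula and Cheng \cite{RC} showed that the resulting exponent is exact for strongly $4$-universal families. For the i.i.d.\ dephasing channel with $m=n$, that exponent is $\cE_{1/2}(S)$. For $S\le1/2$, Corollary \ref{crl:high} attains $\cE_1(S)\ge\cE_{1/2}(S)$ without a seed. For example, at $p=0.01$ and $S=1/2$ the exponents are $0.119$ in \cite{TH}, $0.166$ in \cite{Dupuis,RT,RC}, and $0.238$ here.

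The seeded results keep two advantages. They apply to arbitrary classical-quantum states. They also allow a sampling failure probability $\xi$ to enter linearly \cite{TRT}, whereas our bounds contain $\sqrt\xi$. Proposition \ref{prop:sqrt} below shows that every fixed function must pay this square root.

Several of our tools are borrowed. The codes $D_k$ form a Wozencraft ensemble \cite{Massey}, and for $m=2\ell$ they belong to the spread underlying Dillon's bent functions \cite{Dillon}. Norm interpolation was applied to privacy amplification by Dupuis \cite{Dupuis}, with different endpoints. The approximate isometry in Appendix \ref{appA} is analogous to the one that Ma, Tan and Wright \cite{MTW} use for Haar random quantum codes. Appendix \ref{appB} takes a seed from the source itself, an idea due to Gabizon, Raz and Shaltiel \cite{GRS}. It also uses list decoding against coherent errors, as Leung and Smith did \cite{LS}, and the duality between linear condensers and extractors studied by Cheraghchi \cite{Cheraghchi}.

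\subsection{Linear vs.\ nonlinear fixed functions}

In the rest of this section we take $C_1=\FF_2^n$, so that $m=n$, and we specify attacks by vectors of the form (\ref{eq:form}).

\begin{proposition}\label{prop:linear}
Suppose that a surjective linear $f$ satisfies $\delta(f)<1/2$ for all states with at most $t$ phase errors. Then $(\Ker f)^\perp$ has minimum distance greater than $2t$.
\end{proposition}

\begin{IEEEproof}
Otherwise some nonzero $w\in(\Ker f)^\perp$ can be written as $x+y$ with $|x|,|y|\le t$. Take $\psi=(|\tilde x\rangle|0\rangle+|\tilde y\rangle|1\rangle)/\sqrt2$. By measuring her qubit in the phase basis, Eve learns $w\cdot z$. This is a nonzero linear functional of the key, so $\delta(f)\ge1/2$.
\end{IEEEproof}

For $t=\lfloor pn\rfloor$ with $0<p<1/4$, the Elias bound \cite{vanLint} then limits the key rate to $1-h\bigl((1-\sqrt{1-4p})/2\bigr)$, which is less than $1-h(p)$. For $p\ge1/4$ the Plotkin bound forces the rate to be zero. Theorem \ref{thm:explicit} attains $1-h(p)$ for every $p<1/2$.

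\subsection{Limits for arbitrary hash functions}

\begin{proposition}\label{prop:converse}
Let $\psi=\sum_xP(x)^{1/2}|\tilde x\rangle|x\rangle$, and let $P$ be constant on a nonempty set $T$. Every $f:\FF_2^n\to\FF_2^\ell$ satisfies $\delta(f)\ge P(T)(1-2^{n-\ell}/|T|)$.
\end{proposition}

\begin{IEEEproof}
Let $\Pi=I_K\otimes\sum_{x\in T}|x\rangle\langle x|$, and let $\Theta$ project onto the support of $\Pi\rho_{KE}\Pi$. Eve's state is pure for each $z$, so $\Theta$ has rank at most $2^n$. Hence $\Tr\Theta(\pi_K\otimes\rho_E)\le2^{n-\ell}P(T)/|T|$, while $\Tr\Theta\rho_{KE}=P(T)$.
\end{IEEEproof}

This bound also holds on average over any seed. If $P$ is uniform on the ball of radius $t$, then $\delta\le1/2$ forces $\ell\le n-\log V_t+1$. So for $m=n$ the key length in Theorem \ref{thm:explicit} is optimal within $O(j+\log n)$ bits.

For i.i.d.\ errors, let $T$ be the Hamming sphere of least radius having at least $2^{n-\ell+1}$ points. The exponent of $\delta$ is then at most the binary divergence $d(q\|p)$, where $h(q)=S$ and $q<1/2$. This equals $\cE_1(S)$ when $h(p)<S\le h(p_c)$, where $p_c=\sqrt p/(\sqrt p+\sqrt{1-p})$ \cite[Appendix B]{TH}. Thus, for $m=n$ and $h(p)<S\le\min\{1/2,h(p_c)\}$, the function $\fd$ has the best exponent among all hash functions, with or without a seed.

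\begin{proposition}\label{prop:sqrt}
For every fixed $f$ and every $\xi\in[0,1]$, there is a state with $\Pr[X\ne0]\le\xi$ and $\delta(f)\ge\sqrt{\xi(1-\xi)}$.
\end{proposition}

\begin{IEEEproof}
Take $\psi=2^{-n/2}\sum_z|z\rangle\otimes\bigl(\sqrt{1-\xi}\,|0\rangle+(-1)^{f(z)_1}\sqrt\xi\,|1\rangle\bigr)$. The component with Eve's qubit in $|0\rangle$ has no phase error. Her phase basis outcome agrees with the first key bit with probability $\frac12+\sqrt{\xi(1-\xi)}$, whereas for an ideal key this probability is $\frac12$.
\end{IEEEproof}

\section{Conclusion}

We have extended dual universality to nonlinear functions and shown that security based on phase errors does not require a random hash function. When the key keeps at least half of the reconciled string, one field division achieves Gallager's bound in trace distance for every phase error distribution. At lower rates, fixed efficiently computable functions attain the Shor--Preskill key rate under a bound on the number of phase errors. We leave open whether an explicit function can attain the exponent (\ref{eq:lowexp}) at all key rates.

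\appendices

\section{Proof of Theorem \ref{thm:poly}}\label{appA}

Choose $g$ uniformly at random, and write $f=f_g$ and $q=3n$. The values $f(u)$ are uniform and $2q$-wise independent.

\begin{Lmm}\label{lmm:moment}
Let $W=\sum_uW_u$, where $W_u$ is a Hermitian $d\times d$ matrix depending only on $f(u)$. Suppose that $\EE W_u=0$, $\|W_u\|\le v$ and $\|\sum_u\EE W_u^2\|\le v$, where $0<qv\le1$. Then $\Pr[\|W\|^2>6qv]\le2d\,4^{-q}$.
\end{Lmm}

\begin{IEEEproof}
The moment $\EE\Tr W^{2q}$ is the same as for fully independent values, so we bound it in that case. Put $\lambda=\sqrt{q/v}$. Then $\|\lambda W_u\|\le1$, and so $\EE\,{\rm e}^{\pm\lambda W_u}\le I+\lambda^2\EE W_u^2$. For independent Hermitian matrices $Y_u$, one has $\EE\Tr\exp\sum_uY_u\le\Tr\exp\sum_u\ln\EE\,{\rm e}^{Y_u}$ \cite[Lemma 3.4]{Tropp}. It follows that $\EE\Tr{\rm e}^{\pm\lambda W}\le d\,{\rm e}^{\lambda^2v}=d\,{\rm e}^q$.

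The scalar inequality $y^{2q}\le(2q/({\rm e}\lambda))^{2q}({\rm e}^{\lambda y}+{\rm e}^{-\lambda y})$ now gives $\EE\Tr W^{2q}\le2d(4qv/{\rm e})^q$. Markov's inequality and $4/(6{\rm e})<1/4$ complete the proof.
\end{IEEEproof}

\emph{Choice of the polynomial.}
Let $\Pi_t$ project onto the span of the phase basis vectors of $U$ indexed by $\{Gx:|x|\le t\}$. We have $\Pi_n=I$ and $\langle u|\Pi_t|u\rangle\le V_t2^{-m}$, and we set $\Pi_{-1}=0$. Let $\varphi(k)$ be the column vector with entries $(-1)^{c\cdot k}$, indexed by $c\in\FF_2^\ell\setminus\{0\}$. Put
\[
\Delta_k=2^\ell Q_k-I,\qquad R_{ij}=\sum_u\varphi(f(u))\otimes\Pi_i|u\rangle\langle u|\Pi_j .
\]
We claim that, except with probability $2^{-n}$,
\begin{align}
\|\Pi_t\Delta_k\Pi_t\|^2&\le a_t&&\text{for all $k,t$ with }a_t<1,\label{eq:evA}\\
\|R_{ij}\|^2&\le a_i+b_j&&\text{for all $i\le j$ with }a_i+b_j<1.\label{eq:evB}
\end{align}

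For (\ref{eq:evA}), apply Lemma \ref{lmm:moment} to $W_u=(2^\ell1[f(u)=k]-1)\Pi_t|u\rangle\langle u|\Pi_t$. The scalar factor has mean zero, and its modulus and variance are at most $2^\ell$. So we may take $v=V_t2^{\ell-m}$.

For (\ref{eq:evB}), call the summands $R_u$. A uniform $k$ gives $\EE\varphi=0$ and $\EE\varphi\varphi^T=I$, and always $\|\varphi\|^2<2^\ell$. Therefore
\[
\|R_u\|^2\le(V_i2^{\ell-m})(V_j2^{-m}),\qquad
\Bigl\|\sum_u\EE R_u^\dagger R_u\Bigr\|\le V_i2^{\ell-m},\qquad
\Bigl\|\sum_u\EE R_uR_u^\dagger\Bigr\|\le V_j2^{-m}.
\]
The lemma thus applies to $W_u=\bigl(\begin{smallmatrix}0&R_u\\R_u^\dagger&0\end{smallmatrix}\bigr)$ with $v=V_i2^{\ell-m}+V_j2^{-m}$.

All these matrices have size at most $4^n$, and there are at most $2\cdot4^n$ conditions. The total failure probability is at most $4^{1-n}\le2^{-n}$. Fix $g$ satisfying (\ref{eq:evA}) and (\ref{eq:evB}). These conditions do not refer to the state.

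Given $\psi$ as in (\ref{eq:form}), put $\psi_t=(\Pi_t-\Pi_{t-1})\psi$ and $p_t=\|\psi_t\|^2$. Then $(p_t)$ is the distribution of $\min\{|y|:Gy=GX\}$, which is at most $|X|$. Since $a_t$ and $b_t$ are nondecreasing, it suffices to prove (\ref{eq:polyd}) and (\ref{eq:polychi}) with expectations taken under $(p_t)$.

\emph{Trace distance.}
Let $i\le j$ and $F_c=\sum_u(-1)^{c\cdot f(u)}|u\rangle\langle u|$. Then $\Delta_k=\sum_{c\ne0}(-1)^{c\cdot k}F_c$. By the Cauchy--Schwarz inequality and Parseval's identity in $k$,
\[
\|\Lambda_f(\psi_j\psi_i^\dagger)\|_1
\le\sqrt{p_i}\;2^{-\ell}\sum_k\|\Pi_i\Delta_k\psi_j\|
\le\sqrt{p_i}\Bigl(\sum_{c\ne0}\|\Pi_iF_c\psi_j\|^2\Bigr)^{1/2}
=\sqrt{p_i}\,\|R_{ij}\psi_j\|.
\]
Use (\ref{eq:evB}) when $a_i+b_j<1$, and use (\ref{eq:two}) otherwise. In both cases the left hand side is at most $2\sqrt{p_ip_j}(\sqrt{a_i}+\sqrt{b_j})$. The adjoint term has the same norm, and $\sqrt{a_i}\le(a_ia_j)^{1/4}$. Hence
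\[
\delta(f)\le\sum_{i\le j}\|\Lambda_f(\psi_j\psi_i^\dagger)\|_1
\le2\Bigl(\sum_ip_i^{1/2}a_i^{1/4}\Bigr)^2+2\Bigl(\sum_i\sqrt{p_i}\Bigr)\Bigl(\sum_j\sqrt{p_jb_j}\Bigr).
\]
Each sum has $n+1$ terms, so the Cauchy--Schwarz inequality gives (\ref{eq:polyd}).

\emph{Leaked information.}
Fix $k$ and put $L_k=2^{\ell/2}Q_k$. Consider those $t$ with $\gamma_t:=\sqrt{a_t}\le1/2$. By (\ref{eq:evA}), on the range of $\Pi_t$ the map $L_k$ multiplies squared norms by a factor in $[1-\gamma_t,1+\gamma_t]$. Let $O_t$ project onto the range of $L_k\Pi_{t-1}$. For $y$ in the range of $\Pi_t-\Pi_{t-1}$ and $y'$ in the range of $\Pi_{t-1}$,
\[
|\langle L_ky',L_ky\rangle|=|\langle y',\Delta_ky\rangle|\le\sqrt2\,\gamma_t\|y\|\,\|L_ky'\|.
\]
Thus $\|O_tL_ky\|\le\sqrt2\,\gamma_t\|y\|$.

Moreover, $\|(I-O_t)L_ky\|^2=\min_{y'}\|L_k(y+y')\|^2$ lies between $(1-\gamma_t)\|y\|^2$ and $(1+\gamma_t)\|y\|^2$. So the map $y\mapsto(I-O_t)L_ky$ is within $1-\sqrt{1-\gamma_t}\le(2-\sqrt2)\gamma_t$ of the isometry in its polar decomposition. These isometries have mutually orthogonal domains and mutually orthogonal ranges as $t$ varies. Their direct sum extends to a unitary $T_k$ on $U$ with
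\begin{equation}
\|(L_k-T_k)\psi_t\|\le2\sqrt{a_tp_t}\qquad\text{whenever }a_t\le1/4.
\label{eq:unitary}
\end{equation}

Now define
\[
\Psi=\sum_k|k\rangle\otimes T_k^\dagger Q_k\psi,\qquad \Phi=2^{-\ell/2}\sum_k|k\rangle\otimes\psi .
\]
Both are images of $\psi$ under isometries. If $a_t\le1/4$, the contribution of $\psi_t$ to $\Psi-\Phi$ has norm at most $2\sqrt{a_tp_t}$, by (\ref{eq:unitary}). Otherwise it has norm at most $2\sqrt{p_t}\le4\sqrt{a_tp_t}$. Therefore $\|\Psi-\Phi\|^2\le16(n+1)\sum_tp_ta_t$.

Measuring the first register of $\Psi$ in the bit basis and discarding $U$ gives $\rho_{KE'}$. Measuring it in the phase basis gives an outcome $X_K$ that is nonzero with probability at most $\|\Psi-\Phi\|^2$. The uncertainty relation $H(K|E')+H(X_K)\ge\ell$ \cite{BCCRR} and Fano's inequality yield $\chi(f)\le\eta_\ell(\|\Psi-\Phi\|^2)$. This proves (\ref{eq:polychi}). \hfill$\blacksquare$

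\section{Proof of Theorem \ref{thm:explicit}}\label{appB}

The function has three stages. The first reads a short string $r$ from $z$, which need not be secret. The second uses $r$ to extract most of the key. The third uses part of that key to extract the rest.

\emph{A code with small lists.}
Put $\zeta=(1-2p)^2/4$ and $L=2/(1-2p)^2$. There is $c_0>0$ such that, for $d\le c_0n$, one can construct in polynomial time a linear code $D\subset\FF_2^n$ of dimension $d$ and minimum distance at least $(1/2-\zeta)n$ \cite{NN}.

Every coset of $D$ contains at most $L$ words of weight at most $pn$. Indeed, suppose that it contains $l$ such words, and regard them as unit vectors with entries $\pm n^{-1/2}$. Their pairwise inner products are at most $2\zeta$, and each has inner product at least $1-2p$ with the all-plus unit vector. Estimating the squared norm of their sum gives $l^2(1-2p)^2\le l+2\zeta l^2$, so $l\le L$.

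\emph{A linear condenser.}
We use \cite[Theorem 3.3]{GUV}. Let $g_0$ be irreducible of degree $\nu$ over $\FF_{2^d}$. For $r\in\FF_{2^d}$ and a polynomial $g$ of degree less than $\nu$, let
\[
\Gamma_r(g)=\bigl((g^{\theta^i}\bmod g_0)(r)\bigr)_{0\le i<\mu}.
\]
Then every set $T$ of at most $\theta^\mu$ such polynomials satisfies
\begin{equation}
\EE_r|\Gamma_r(T)|\ge(1-\nu\theta\mu2^{-d})\,|T|.
\label{eq:GUV}
\end{equation}
When $\theta$ is a power of two, $\Gamma_r$ is $\FF_2$-linear, as observed in \cite{Cheraghchi}. The required fields and irreducible polynomials can be found in deterministic polynomial time \cite{Shoup}.

\emph{Parameters.}
Put $v=\lceil\log V_t\rceil$, $N=\lceil6/\kappa\rceil$ and $a=2j+4+\lceil\log(Ln^2)\rceil$. Set
\[
d=(N+1)a,\qquad \theta=2^{Na},\qquad \mu=\lceil v/(Na)\rceil+1,\qquad b=\mu d .
\]
Then $\theta^\mu\ge V_t$ and $v+d\le b\le v+n/N+2d$. Let $C'=C_1\cap D^\perp$ have dimension $m'\ge m-d$ and generating matrix $G'$. Take $\nu=\lceil m'/d\rceil$ and regard $\Gamma_r$ as a linear map $\FF_2^{m'}\to\FF_2^b$. Since $\nu,\mu\le n$, the relative loss in (\ref{eq:GUV}) is at most $n^22^{-a}\le2^{-2j-4}/L$. Finally put
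\[
\ell_1=m'-b,\qquad \ell_2=b-v-j-1,\qquad d_2=b-v+\lceil\log n\rceil .
\]
We have $\ell_2>0$, $\ell_1\ge\kappa n-n/N-3d-1$ and $d_2\le n/N+2d+\lceil\log n\rceil$. Since $d=O(j+\log n)$, a small enough $c$ ensures $d\le c_0n$ and $2d_2\le\ell_1$ for large $n$.

\emph{The function.}
\begin{enumerate}
\item Compute $r=G_Dz\in\FF_2^d$, where $G_D$ generates $D$. Write $z$ in coordinates $(u,\sigma)$ with respect to $C'$, as in Section \ref{s3}, where $u\in\FF_2^{m'}$ and $\sigma$ is the syndrome. Note that $\sigma$ determines both $r$ and $Hz$.
\item By Gaussian elimination, choose a subspace $S_r\subset\Ker\Gamma_r$ of dimension $\ell_1$ and an invertible matrix $B_r$ whose first $\ell_1$ rows span $S_r$. Write $B_ru=(k_1,y)$ with $k_1\in\FF_2^{\ell_1}$ and $y\in\FF_2^b$.
\item Read the first $2d_2$ bits of $k_1$ as $\alpha,\gamma\in\FF_{2^{d_2}}$. Read $y$ as the coefficient list of a polynomial $y(\cdot)$ of degree less than $n$ over this field. Let $k_2=M_{k_1}y$ consist of the first $\ell_2$ bits of $\gamma\,y(\alpha)$ (cf.\ \cite{AGHP}).
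\end{enumerate}
The output is $F(z)=(k_1,k_2)$. Its length is $m'-v-j-1\ge m-\log V_t-O(j+\log n)$.

\emph{Conditioning on $r$.}
As in the proof of Lemma \ref{lmm:form}, start from a vector $\sum_{x\in\FF_2^n}|\tilde x\rangle\otimes e_x$ with $\|e_x\|^2=P(x)$. We measure $r$ and give Eve every register except $u$. The real output minus the ideal output is again a difference of two channels, so (\ref{eq:cut}) applies. Delete the terms with $|x|>t$, at a cost of $2\sqrt\xi$ in $\delta$. Call the resulting vector $\psi$, and restrict $P$ to $|x|\le t$ without renormalizing. Let $\bar P$ be the image of $P$ under $G'$.

Let $O_r$ project onto the strings with $G_Dz=r$, and put $\psi_r=O_r\psi$. In the phase basis, $O_r$ preserves the span of each coset of $D$, and $\|O_r|\tilde x\rangle\|=2^{-d/2}$. The component of $\psi_r$ on a coset $\mathcal C$ therefore has squared norm at most
\[
2^{-d}\Bigl(\sum_{x\in\mathcal C,\ |x|\le t}\|e_x\|\Bigr)^2\le L2^{-d}P(\mathcal C).
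\]
Each fiber of $G'$ is a union of cosets of $D$. Hence the unnormalized phase distribution $P_r$ of the register $u$ in $\psi_r$ satisfies
\begin{equation}
P_r(x)\le L2^{-d}\bar P(x)\qquad\text{for all }r,x.
\label{eq:dom}
\end{equation}
This inequality allows us to use $r$ in place of an independent seed.

\emph{The second stage.}
In each coset of $S_r$, choose a point that maximizes $\bar P$, and call it the leader. The total $\bar P$-mass of the leaders is
\[
\int_0^\infty\#\{\text{cosets of $S_r$ meeting }\{\bar P>\tau\}\}\,d\tau\ \ge\ \int_0^\infty\bigl|\Gamma_r(\{\bar P>\tau\})\bigr|\,d\tau .
\]
Each level set has at most $V_t$ points. By (\ref{eq:GUV}), the mass of the non-leaders, averaged over uniform $r$, is at most $2^{-2j-4}/L$.

Obtain $\psi_r'$ from $\psi_r$ by deleting the phase components of $u$ that are not leaders. Vectors belonging to different $r$ remain orthogonal, because $\sigma$ determines $r$. By (\ref{eq:dom}), $\|\psi-\sum_r\psi_r'\|\le2^{-j-2}$. So this replacement costs at most $2^{-j-1}$ in $\delta$.

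Fix $r$ and use the coordinates $(k_1,y)$. The phase label $x_2$ of the register $y$ specifies a coset of $S_r$. Since only leaders remain, $x_2$ determines the phase label $x_1$ of the register $k_1$. Thus
\[
\psi_r'=\sum_{x_2\in\FF_2^b}|\widetilde{x_1(x_2)}\rangle|\tilde x_2\rangle\otimes e'_{x_2},
\]
with at most $2^v$ nonzero terms. The outcome $k_1$ leaves the vector $2^{-\ell_1/2}\phi_{k_1}$, where
\[
\phi_{k_1}=\sum_{x_2}(-1)^{k_1\cdot x_1(x_2)}|\tilde x_2\rangle\otimes e'_{x_2}.
\]
Neither Eve's marginal of $\phi_{k_1}$ nor the amplitudes $\omega(x_2)=\|e'_{x_2}\|$ depend on $k_1$. Consequently, the contribution of $\psi_r'$ to the trace norm is $\EE_{k_1}\|\Lambda_{M_{k_1}}(\phi_{k_1}\phi_{k_1}^\dagger)\|_1$, with $k_1$ uniform.

\emph{The third stage.}
For any linear map $M$, expanding $1[My=k]$ in characters gives $\beta_M(w)\le\#\{s\ne0:M^Ts=w\}$. Put $\hat\omega(y)=\sum_x\omega(x)(-1)^{x\cdot y}$. By (\ref{eq:entry}), the above contribution is at most
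\[
\sum_{s\in\FF_2^{\ell_2}\setminus\{0\}}\EE_{k_1}\sum_x\omega(x)\,\omega(x+M_{k_1}^Ts)
=\sum_{s\ne0}2^{-b}\sum_y\hat\omega(y)^2\,\EE_{k_1}(-1)^{s\cdot M_{k_1}y}.
\]
Averaging over $\gamma$ shows that the last expectation equals $\Pr_\alpha[y(\alpha)=0]$. For $y\ne0$ this is at most $n2^{-d_2}$. Also $\hat\omega(0)^2\le2^v\|\psi_r'\|^2$ and $2^{-b}\sum_y\hat\omega(y)^2=\|\psi_r'\|^2$. The contribution is therefore at most
\[
2^{\ell_2}\bigl(2^{v-b}+n2^{-d_2}\bigr)\|\psi_r'\|^2\le2^{-j}\|\psi_r'\|^2 .
\]
Summing over $r$ and halving gives at most $2^{-j-1}$. Adding the costs of the two deletions, we obtain $\delta(F)\le2^{-j}+2\sqrt\xi$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{TH} T. Tsurumaru and M. Hayashi, ``Dual universality of hash functions and its applications to quantum cryptography,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{Renner} R. Renner, \emph{Security of Quantum Key Distribution}, Ph.D. thesis, ETH Z\"urich, 2005.
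\bibitem{DPVR} A. De, C. Portmann, T. Vidick, and R. Renner, ``Trevisan's extractor in the presence of quantum side information,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\bibitem{CW26} K. Cheng and R. Wu, ``Matrix samplers and quantum-proof extractors: Their correspondence and almost-optimal constructions,'' arXiv:2610.37122.
\bibitem{HT16} M. Hayashi and T. Tsurumaru, ``More efficient privacy amplification with less random seeds via dual universal hash function,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{SP00} P. W. Shor and J. Preskill, ``Simple proof of security of the BB84 quantum key distribution protocol,'' \emph{Phys. Rev. Lett.}, vol. 85, 2000.
\bibitem{DS05} Y. Dodis and A. Smith, ``Correcting errors without leaking partial information,'' in \emph{Proc. STOC}, 2005.
\bibitem{Winter} A. Winter, ``Tight uniform continuity bounds for quantum entropies,'' \emph{Commun. Math. Phys.}, vol. 347, 2016.
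\bibitem{Mayers} D. Mayers, ``Unconditional security in quantum cryptography,'' \emph{J. ACM}, vol. 48, 2001.
\bibitem{BBBMR} E. Biham, M. Boyer, P. O. Boykin, T. Mor, and V. Roychowdhury, ``A proof of the security of quantum key distribution,'' \emph{J. Cryptology}, vol. 19, 2006.
\bibitem{ABKK} A. Agarwal, J. Bartusek, D. Khurana, and N. Kumar, ``A new framework for quantum oblivious transfer,'' in \emph{Proc. EUROCRYPT}, 2023.
\bibitem{BR} J. Bartusek and J. Raizes, ``Secret sharing with certified deletion,'' arXiv:2405.08117.
\bibitem{CHHY} K.-M. Chung, T.-H. Huang, W.-H. Hung, and S. Yamada, ``Constant-rate certified deletion,'' arXiv:2610.03590.
\bibitem{Masanes} L. Masanes, ``Universally-composable privacy amplification from causality constraints,'' arXiv:0807.2158.
\bibitem{FM} C. Foreman and L. Masanes, ``Seedless extractors for device-independent quantum cryptography,'' \emph{Quantum}, vol. 9, 1654, 2025.
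\bibitem{Dupuis} F. Dupuis, ``Privacy amplification and decoupling without smoothing,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{RT} B. Regula and M. Tomamichel, ``Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification,'' arXiv:2603.04493.
\bibitem{RC} B. Regula and H.-C. Cheng, ``Sharp one-shot bounds and optimal exponents of universal randomness extraction,'' arXiv:2611.33270.
\bibitem{TRT} M. S. Tan, B. Regula, and M. Tomamichel, ``Making the most of leftovers: Improved privacy amplification for quantum key distribution,'' arXiv:2609.38306.
\bibitem{Massey} J. L. Massey, \emph{Threshold Decoding}. MIT Press, 1963.
\bibitem{Dillon} J. F. Dillon, \emph{Elementary Hadamard Difference Sets}, Ph.D. thesis, University of Maryland, 1974.
\bibitem{MTW} F. Ma, X. Tan, and J. Wright, ``Haar random codes attain the quantum Hamming bound, approximately,'' preprint, 2025.
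\bibitem{GRS} A. Gabizon, R. Raz, and R. Shaltiel, ``Deterministic extractors for bit-fixing sources by obtaining an independent seed,'' \emph{SIAM J. Comput.}, vol. 36, 2006.
\bibitem{LS} D. Leung and G. Smith, ``Communicating over adversarial quantum channels using quantum list codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{Cheraghchi} M. Cheraghchi, \emph{Applications of Derandomization Theory in Coding}, Ph.D. thesis, EPFL, 2010; arXiv:1107.4709.
\bibitem{vanLint} J. H. van Lint, \emph{Introduction to Coding Theory}, 3rd ed. Springer, 1999.
\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{BCCRR} M. Berta, M. Christandl, R. Colbeck, J. M. Renes, and R. Renner, ``The uncertainty principle in the presence of quantum memory,'' \emph{Nature Phys.}, vol. 6, 2010.
\bibitem{NN} J. Naor and M. Naor, ``Small-bias probability spaces: Efficient constructions and applications,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
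\bibitem{GUV} V. Guruswami, C. Umans, and S. Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,'' \emph{J. ACM}, vol. 56, 2009.
\bibitem{Shoup} V. Shoup, ``New algorithms for finding irreducible polynomials over finite fields,'' \emph{Math. Comp.}, vol. 54, 1990.
\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad, and R. Peralta, ``Simple constructions of almost $k$-wise independent random variables,'' \emph{Random Struct. Algorithms}, vol. 3, 1992.
\end{thebibliography}

\end{document}
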